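# The Euler scheme for Schrödinger bridges with jumps has no polynomial rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler scheme with which De Marco, Pham and Zanni [5] simulate Schrödinger bridges with jumps. The exact bridge generates the target whatever the reference process, so we ask what the jumps do to the discretization error. With $n$ uniform steps, in every dimension and for every nonzero finite jump measure, the worst Prokhorov error over targets supported in a large fixed ball is $\exp(-\Theta(\sqrt{\log n}))$. This is slower than every power of $1/n$. The upper bound requires no regularity of the target. The lower bound is attained by one continuous, compactly supported density, and comes from samples thrown far outside its support. Essentially the same rate occurs for independent samples from a smooth law, at a number of steps determined by the sample size. A Brownian reference, or a geometric time grid, restores a polynomial rate.

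## 1 Introduction

**Generating time series with Schrödinger bridges.** Hamdouche, Henry-Labordère and Pham [8] generate a time series by simulating the process closest in entropy to Brownian motion among those with a prescribed law at the observation dates. De Marco, Pham and Zanni [5] add a compound Poisson term to the reference. They identify the optimal drift and jump intensity, estimate both by kernel regression, and propose an Euler scheme with uniform steps between consecutive dates.

**The discretization problem.** In continuous time, the generated law does not depend on the reference. This remains true for the kernel estimators, which are the exact coefficients of a bridge to a weighted empirical measure. The effect of the jumps on the output must therefore come from the numerical approximation. This raises the question studied here: do jumps change the rate at which the Euler scheme converges?

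**Convergence results for related samplers.** For jump-diffusions with smooth coefficients, the Euler scheme has weak order one [6, 12]. Bridge coefficients, however, can blow up at the observation date. For a Brownian reference, Sheng, Song and Sun [13] obtain order $1/2$ for time series, and Sun [14] obtains order one for a single date. Both assume a regular density and mix the target with the reference law. For diffusion models, irregular targets are handled by early stopping and geometrically decreasing steps [3, 4], and we borrow the latter device. With jumps, Hammani and Boyer [9] prove polynomial bounds for an early-stopped sampler driven by additive stable noise. We know of no earlier rate, upper or lower, for the scheme of [5] run up to the observation date.

Two known phenomena are related to our lower bound. Hairer, Hutzenthaler and Jentzen [7] constructed a degenerate diffusion with smooth coefficients whose Euler scheme has no polynomial rate. Diffusion samplers also produce points between neighbouring modes [1], and Ashiq et al. [2] study trapping near the midpoint. In our setting this trapping happens in microscopic gaps and is harmless by itself. The jumps turn it into an error of order one.

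**Contributions and organization of the paper.** We prove three results.

- First, we determine the worst-case rate of the uniform scheme. It is $\exp(-\Theta(\sqrt{\log n}))$, with constants in the exponent that depend only on the dimension.
- Second, we show that the loss occurs for ordinary data: $M$ independent samples from any continuous compactly supported density, with $n\approx M^{2/d}\log M$.
- Third, we show that the loss needs both the jumps and the uniform grid. In particular, a geometric grid gives the rate $n^{-1/2}\log n$.

Section 2 sets up the problem and Section 3 states the results. Section 4 controls the scheme away from the observation date. Sections 5 and 6 prove the upper and lower bounds by analysing the last steps.

## 2 Setting and problem formulation

We work between two consecutive dates; see Remark 3.2 for several dates. An affine change of variables, which commutes with the scheme, reduces the interval to $[0,1]$, the starting point to $0$ and the volatility to the identity.

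Under the reference measure $\mathbb P^0$, the process $X$ is the sum of a Brownian motion $B$ in $\mathbb R^d$ and an independent compound Poisson process. Its jump measure $\Pi$ has total mass $\lambda<\infty$ and satisfies $\Pi(\{0\})=0$. In the notation of [5], $\Pi=\lambda^0\nu^0$. Let $g_t$ be the density of $\mathcal N(0,tI)$, and set
$$q_t=e^{-\lambda t}\sum_{j\ge0}\frac{t^j}{j!}\Pi^{*j},\qquad p_t=g_t*q_t .$$
Comparing the series gives, for $s\le t$,
$$q_s\le e^{\lambda(t-s)}q_t,\qquad e^{-\lambda t}(\delta_0+t\Pi)\le q_t\le e^{-\lambda t}\delta_0+t\,\Pi*q_t. \tag{2.1}$$

**Assumption 1.** The target $\mu$ is a probability measure on $\mathbb R^d$ with
$$\kappa=\kappa(\mu):=2^{d/2}e^{\lambda}\int\frac{p_2}{p_1}\,d\mu<\infty .$$

The quantity $\kappa$ is bounded over the targets supported in any fixed ball. Put $w=\mu/p_1$ and, for $t<1$,
$$h(t,x)=\int p_{1-t}(y-x)\,w(dy),\qquad a=\nabla_x\log h,\qquad \Lambda(t,x,dz)=\frac{h(t,x+z)}{h(t,x)}\,\Pi(dz).$$
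Let $L(t,x)$ be the total mass of $\Lambda(t,x,\cdot)$. These objects are well defined: locally uniformly in $(t,x)$, the function $p_{1-t}(y-x)$, its derivatives and its convolution with $\Pi$ are bounded by multiples of $p_2(y)$. Multiplying $w$ by a constant changes neither $a$ nor $\Lambda$.

The bridge is $\mathbb P^*=\int\mathbb P^0(\,\cdot\mid X_1=y)\,\mu(dy)$. For targets of finite relative entropy it is the optimizer of [5, Theorem 3.1], with drift $a$ and jump kernel $\Lambda$. For a weighted empirical measure, $a$ and $\Lambda$ are the kernel estimators of [5, Section 4.2].

On a grid $0=t_0<\dots<t_n=1$ with steps $\Delta_k=t_{k+1}-t_k$, the Euler scheme of [5, Section 5.3] is
$$Y_0=0,\qquad Y_{k+1}=Y_k+\Delta_k\,a(t_k,Y_k)+\sqrt{\Delta_k}\,\xi_k+J_k .$$
Given the past, $\xi_k$ is standard Gaussian and $J_k$ is an independent compound Poisson variable with jump measure $\Delta_k\Lambda(t_k,Y_k,\cdot)$. Unless stated otherwise, the grid is uniform with step $\Delta=1/n$, as in [5].

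**Discretization problem.** Estimate the Prokhorov distance $e_n(\mu)$ between the law of $Y_n$ and $\mu$. This is the infimum of the $\varepsilon>0$ for which some coupling with $X_1\sim\mu$ satisfies $\mathbb P(|Y_n-X_1|>\varepsilon)\le\varepsilon$.

## 3 Rate of convergence of the Euler scheme

**Theorem 3.1.** *There are constants $c_d,C_d>0$, depending only on $d$, such that the following holds whenever $\lambda>0$.*

*(i) For every $\mu$ and $n$, with $C=C(d,\lambda)$,*
$$e_n(\mu)\le C\,\kappa(\mu)\exp\big(-c_d\sqrt{\log n}\big).$$

*(ii) There is a target $\mu$ with a continuous, compactly supported density such that, for every $R>0$ and all sufficiently large $n$,*
$$\mathbb P(|Y_n|>R)\ge\exp\big(-C_d\sqrt{\log n}\big).$$

The target in (ii) does not depend on $n$ or $R$, and it satisfies both assumptions of [5]. Taking $R$ large gives the same lower bound for $e_n(\mu)$. It also gives it for the weak error on a fixed smooth bounded test function.

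**Theorem 3.2.** *Suppose that $\Pi$ has a positive, bounded, continuous density, as the Gaussian jumps of [5] do. Let $\mu_M$ be the empirical measure of $M$ independent samples from a continuous, compactly supported density $f$. Run the scheme with target $\mu_M$ and $n=\lceil M^{2/d}\log M\rceil$. There is $C=C(d,f)$ such that, for every $R>0$, with probability tending to one as $M\to\infty$,*
$$\mathbb P(|Y_n|>R\mid\mu_M)\ge\exp\big(-C\sqrt{\log n}\,(\log\log n)^{1/d}\big).$$

Together with Theorem 3.1(i), this gives $e_n(\mu_M)=\exp(-(\log n)^{1/2+o(1)})$ in probability.

**Theorem 3.3.** *Let $n\ge2$. The following bounds hold with $C=C(d)$.*

*(i) If $\lambda=0$, then $e_n(\mu)\le C\kappa\,n^{-1/4}\log n$ on the uniform grid.*

*(ii) For any $\lambda\ge0$, the grid $t_k=1-n^{-2k/(n-1)}$ for $k<n$, with $t_n=1$, gives $e_n(\mu)\le C\kappa\,n^{-1/2}\log n$.*

**Remark 3.1 (Origin of the rate).** Informally, consider a gap of half-width $A\sqrt\Delta$ in the support of $\mu$. One step before the end, an exact Brownian bridge lies in the middle of the gap with probability about $e^{-A^2/2}$. For the scheme, the middle is an unstable equilibrium, which expands distances by about $A^2/k^2$ when $k\le A$ steps remain. Staying there has probability $\prod_{k\le A}k^2/A^2=e^{-\Theta(A)}$, which is much larger. Once $e^{-A^2/2}<\Delta$, a jump is the likeliest way to reach the support, and the intensity is of order $1/\Delta$. The last step then draws a Poisson number of large jumps. This happens for $A\asymp\sqrt{\log n}$.

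**Remark 3.2 (Several dates).** The lower bounds apply to the first date of a time series. For the upper bounds, suppose that the conditional law of each value is supported in a fixed ball and is Lipschitz in total variation as a function of the past. Let $\varepsilon\le1$ be the one-date bound. If the true and generated pasts are within $\varepsilon$ of each other, the next values can be coupled within $\varepsilon$ outside an event of probability $O(\varepsilon)$. The error on the joint law therefore grows at most linearly with the number of dates.

## 4 The scheme away from the observation date

In this section, constants depend only on $d$.

### 4.1 Conditional structure of the bridge

Fix $t<1$ and write $\tau=1-t$. Let $V=B_1-B_t$ be the remaining continuous displacement. Let $Z_1,\dots,Z_N$ be the jumps in $(t,1]$, listed in random order. Under $\mathbb P^*$, the process $X$ is Markov, and for $t>0$ the variable $X_t$ has density $p_t\,h(t,\cdot)$. Given $X_t=x$, the law of $(X_1,Z_1,\dots,Z_N)$ on $\{N=j\}$ is
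$$\frac{e^{-\lambda\tau}\tau^j}{j!\,h(t,x)}\;g_\tau(y-x-z_1-\dots-z_j)\,w(dy)\,\Pi(dz_1)\cdots\Pi(dz_j). \tag{4.1}$$
Given these variables, $B$ is a Brownian bridge on $[t,1]$, and the jump times are independent and uniform. Write $\mathbb E_{t,x}$ for expectation under (4.1). Differentiating $h$ gives the usual Tweedie formulas, and summing over $j$ gives the jump kernel:
$$a=\frac{\mathbb E_{t,x}V}{\tau},\qquad \nabla a=\frac{\operatorname{Cov}_{t,x}V}{\tau^2}-\frac I\tau,\qquad \Lambda=\frac1\tau\,\mathbb E_{t,x}\sum_{i\le N}\delta_{Z_i}. \tag{4.2}$$

Let $N_0$ be the total number of jumps. Since $e^{|v|^2/4}g_1(v)=2^{d/2}g_2(v)$, formula (4.1) at $t=0$ gives
$$\kappa=\mathbb E^*\big[2^{N_0}e^{|B_1|^2/4}\big]\ge1.$$
Given $N_0$, the variable $N$ is binomial with parameters $(N_0,\tau)$. Also $V=\tau B_1+\sqrt{\tau(1-\tau)}\,\xi$ for a standard Gaussian $\xi$ independent of $B_1$, so that $|V|^2/\tau\le|B_1|^2+|\xi|^2$. Hence
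$$\mathbb E^*N^2\le2\kappa\tau,\qquad \mathbb E^*e^{|V|^2/4\tau}\le2^{d/2}\kappa. \tag{4.3}$$

We will use the following standard second-moment computation twice.

**Lemma 4.1.** *Let $\zeta$ be a centred random vector, and let $F(\xi)=\mathbb E_\zeta\exp(\zeta\cdot\xi-|\zeta|^2/2)$. For a standard Gaussian $\xi$,*
$$\mathbb EF(\xi)=1,\qquad F\ge e^{-\mathbb E|\zeta|^2/2},\qquad \operatorname{Var}F(\xi)\le\tfrac12\,\mathbb E\big[|\zeta|^4e^{|\zeta|^2}\big].$$

*Proof.* The first two claims follow from Fubini's theorem and Jensen's inequality. For an independent copy $\zeta'$, we have $\mathbb EF^2=\mathbb Ee^{\zeta\cdot\zeta'}$. Using $e^u\le1+u+u^2e^{|u|}/2$ and $|\zeta\cdot\zeta'|\le(|\zeta|^2+|\zeta'|^2)/2$, we get $\operatorname{Var}F\le\frac12(\mathbb E[|\zeta|^2e^{|\zeta|^2/2}])^2$. The Cauchy–Schwarz inequality concludes. ∎

### 4.2 A total variation estimate

For finite measures, let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathsf H$ is a metric, and $\mathsf H^2$ is subadditive under sums and mixtures and bounded by the mass of $|P-Q|$.

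We use the discrete-time case of an inequality of Kabanov, Liptser and Shiryaev [11]; see also [10, Chapter V, Section 4]. If two Markov chains start at the same point and have kernels $P_k$ and $Q_k$, their laws $P$ and $Q$ satisfy
$$d_{TV}(P,Q)^2\le C\sum_k\mathbb E_P\,\mathsf H^2\big(P_k(X_k,\cdot),Q_k(X_k,\cdot)\big) \tag{4.4}$$
for a universal constant $C$.

**Proposition 4.2.** *On any grid, put $\theta_k=\Delta_k/(1-t_k)$. If $\theta_k\le1/64$ for all $k<j$, then*
$$d_{TV}(Y_j,X_{t_j})\le C\Big(\kappa\sum_{k<j}\theta_k^2\Big)^{1/2}.$$

*Proof.* Consider one step of length $\Delta=\theta\tau$ from $(t,x)$. Write $\mathbb E=\mathbb E_{t,x}$, $\bar V=\mathbb EV$ and $\bar N=\mathbb EN$. By (4.3) and (4.4), it suffices to bound the squared Hellinger distance between the two increment laws by
$$C\theta^2\,\mathbb E\big[N^2+e^{|V|^2/4\tau}\big]. \tag{4.5}$$

Set $\Gamma_v=\mathcal N(\theta v,(1-\theta)\Delta I)$ and $\Gamma=\mathcal N(\theta\bar V,\Delta I)$. Then
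$$\mathsf H^2(\Gamma_v,\Gamma)\le C\big(\theta|v-\bar V|^2/\tau+\theta^2\big). \tag{4.6}$$
The bridge draws from $\Gamma_V$ and adds each $Z_i$ independently with probability $\theta$. By (4.2), the scheme draws from $\Gamma$ and adds a compound Poisson variable with jump measure $\theta\,\mathbb E\sum_i\delta_{Z_i}$. We split both laws according to the number of jumps.

*Step 1: two jumps or more.* Both parts have mass at most $\theta^2\mathbb EN^2$.

*Step 2: one jump.* The two parts are
$$\theta\,\mathbb E\Big[(1-\theta)^{N-1}\sum_i\Gamma_V*\delta_{Z_i}\Big]\qquad\text{and}\qquad\theta e^{-\theta\bar N}\,\mathbb E\sum_i\Gamma*\delta_{Z_i}.$$
Removing the factors $(1-\theta)^{N-1}$ and $e^{-\theta\bar N}$ adds mass at most $\theta^2\mathbb EN^2$ to each. The squared distance is then at most $\theta\,\mathbb E[N\,\mathsf H^2(\Gamma_V,\Gamma)]$. By (4.6), this is at most $C\theta^2\mathbb E[N^2+|V|^4/\tau^2]$.

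*Step 3: no jump.* The two parts are $\mathbb E[(1-\theta)^N\Gamma_V]$ and $e^{-\theta\bar N}\Gamma$. Their squared distances to $\mathbb E\Gamma_V$ and $\Gamma$, respectively, are at most $\theta^2\mathbb EN^2$. By (4.6), it remains to compare $\mathbb E\Gamma_V$ with $\Gamma_{\bar V}$.

After standardization, their likelihood ratio is the function $F$ of Lemma 4.1, with $\zeta=\theta(V-\bar V)/\sqrt{(1-\theta)\Delta}$. The function $u\mapsto|u|^4e^{|u|^2}$ is even and convex, so replacing $V-\bar V$ by $2V$ can only increase its expectation. Therefore
$$\mathsf H^2(\mathbb E\Gamma_V,\Gamma_{\bar V})\le\operatorname{Var}F\le C\theta^2\,\mathbb E\Big[\frac{|V|^4}{\tau^2}e^{8\theta|V|^2/\tau}\Big]\le C\theta^2\,\mathbb Ee^{|V|^2/4\tau}.$$
This proves (4.5). ∎

On the uniform grid, let $64\le m\le\sqrt n$ and $t_*=1-m\Delta$. Since $\sum_{k>m}k^{-2}\le1/m$, Proposition 4.2 and (4.3) give
$$d_{TV}(Y_{n-m},X_{t_*})\le\frac{C\kappa}{\sqrt m},\qquad \mathbb P^*\big(|X_1-X_{t_*}|>\sqrt{m\Delta}\,\log m\big)\le\frac{C\kappa}m. \tag{4.7}$$

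*Proof of Theorem 3.3(ii).* We may assume that $n$ is large. For $k<n-1$ we have $\theta_k\le2\log n/(n-1)$, so $d_{TV}(Y_{n-1},X_{t_{n-1}})\le C\kappa\,n^{-1/2}\log n$. The last step has length $n^{-2}$. Start both the bridge and the scheme from $X_{t_{n-1}}$. By (4.2), (4.3) and Markov's inequality, each moves by at most $n^{-1/2}$ outside an event of probability $C\kappa/n$. ∎

## 5 The last steps: upper bound

### 5.1 How far the Brownian scheme strays

We measure space in units of $\sqrt\Delta$ and index time by the number of remaining steps. The square in the next lemma is the source of the square root in Theorem 3.1.

**Lemma 5.1.** *Let $\omega$ be a probability measure on $\mathbb R^d$, and put $G_k(x)=\int e^{-|y-x|^2/2k}\,\omega(dy)$. Let $m\ge3$ and define*
$$x_m=0,\qquad x_{k-1}=x_k+b_k+\xi_k,\qquad b_k=\nabla\log G_k(x_k),\qquad U_k=-\log G_k(x_k),$$
*where the $\xi_k$ are independent standard Gaussians. Then $|b_k|^2\le2U_k/k$. Moreover, if $A\ge\max(U_m,d\log m)$, then*
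$$\mathbb P\Big(\max_{1\le k\le m}U_k>C_0A^2\Big)\le3e^{-A}$$
*for a universal constant $C_0$.*

*Proof. Step 1: a one-step inequality.* Let $\mathbb E_k$ denote integration against the probability measure proportional to $e^{-|y-x_k|^2/2k}\omega(dy)$, and put $v=y-x_k$. Then
$$b_k=\mathbb E_kv/k,\qquad \mathbb E_ke^{|v|^2/2k}=e^{U_k}.$$
By Jensen's inequality, $\mathbb E_k|v|^2\le2kU_k$, which gives the bound on $b_k$.

For $k\ge2$, write $v=kb_k+(k-1)\zeta$, so that $\mathbb E_k\zeta=0$. Expanding the squares gives
$$\frac{|v|^2}{2k}-\frac{|v-b_k-\xi_k|^2}{2(k-1)}=b_k\cdot\xi_k+\frac{|b_k|^2}2-\frac{|\xi_k|^2}{2(k-1)}+\zeta\cdot\xi_k-\frac{k-1}{2k}|\zeta|^2 .$$
Exponentiate and apply $\mathbb E_k$. With $F_k=\mathbb E_k\exp(\zeta\cdot\xi_k-|\zeta|^2/2)$, we obtain
$$U_{k-1}-U_k\le\Big(-b_k\cdot\xi_k-\frac{|b_k|^2}2\Big)+\frac{|\xi_k|^2}{2(k-1)}+\log\frac1{F_k}. \tag{5.1}$$

*Step 2: the first two terms.* The partial sums of the first term, starting from $k=m$, are the logarithms of a positive martingale with mean one. By the maximal inequality, they all stay below $A$ outside an event of probability $e^{-A}$.

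The sum $S$ of the second terms over $2\le k\le m$ satisfies
$$\mathbb Ee^{S/2}=\prod_{k=2}^m\Big(1-\frac1{2(k-1)}\Big)^{-d/2}\le(em)^{d/2}\le e^A .$$
So $S\le4A$ outside an event of probability $e^{-A}$.

*Step 3: the third term when many steps remain.* Suppose that $U_k\le8A$ and $k\ge256A$. Put $Q=|v|^2/(16kA)$. By Jensen's inequality, $\mathbb E_ke^Q\le e$ and $\mathbb E_kQ\le1$. It follows that
$$|\zeta|^2\le\frac{128A}k(Q+1)\le\frac{Q+1}2 .$$
Hence $\mathbb E_k|\zeta|^2\le1$ and $\mathbb E_k[|\zeta|^4e^{|\zeta|^2}]\le CA^2/k^2$. Lemma 4.1 now gives, conditionally on the past,
$$\mathbb E\frac1{F_k}=1+\mathbb E\frac{(F_k-1)^2}{F_k}\le\exp(C_1A^2/k^2),$$
where $C_1\ge256$ is universal.

Let $K=\min(m,\lceil C_1A\rceil)$, so that $\sum_{K<j\le m}C_1A^2/j^2\le A$. By the maximal inequality for positive supermartingales, outside an event of probability $e^{-A}$,
$$\sum_{k<j\le m}\mathbf 1_{\{U_j\le8A\}}\log\frac1{F_j}\le2A\qquad\text{for all }k\ge K .$$
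Outside the three exceptional events, (5.1) and downward induction give $U_k\le A+A+4A+2A=8A$ for all $k\ge K$.

*Step 4: the remaining steps.* Lemma 4.1 also gives the pathwise bound $\log(1/F_j)\le jU_j/(j-1)^2$. Outside the same events we therefore have, for $k<K$,
$$U_k\le8A+\sum_{j=k+1}^K\frac{j}{(j-1)^2}\,U_j .$$
The discrete Gronwall inequality yields
$$U_k\le8A\prod_{j=2}^K\Big(1+\frac j{(j-1)^2}\Big)\le8A\prod_{j=2}^K\frac j{j-1}\Big(1+\frac1{(j-1)^2}\Big)\le32AK\le C_0A^2.\qquad∎$$

### 5.2 Proof of Theorems 3.1(i) and 3.3(i)

Here constants depend only on $d$ and $\lambda$, and we may assume that $n$ is large. Let $m\le\sqrt n$ be a large integer, chosen in Step 4. Put $t_*=1-m\Delta$ and $\rho=m\sqrt\Delta\le1$. By (4.7), it suffices to show that the scheme started from $x_*=X_{t_*}$ moves little in its last $m$ steps.

*Step 1: normalization.* Define
$$S(x)=\int\big[g_{\rho^2}*(\delta_0+\Pi*q_{m\Delta})\big](y-x)\,w(dy).$$
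Since $1\le\rho^2+t_*\le2$, (2.1) gives
$$\mathbb E^*\frac{S(x_*)}{h(t_*,x_*)}=\int g_{\rho^2+t_*}*(q_{t_*}+\Pi*q_1)\,dw\le C\int p_2\,dw\le C\kappa .$$
Thus $S(x_*)\le m\,h(t_*,x_*)$ outside an event of probability $C\kappa/m$. Fix such an $x_*$, and rescale $w$ so that $h(t_*,x_*)=1$. Then $S(x_*)\le m$.

*Step 2: distant points and jumps contribute little to $h$.* Let $w_0$ be the restriction of $w$ to $B(x_*,\rho)$. With $\tau=1-t$, put
$$h_0(t,\cdot)=e^{-\lambda\tau}g_\tau*w_0,\qquad h_1=h-h_0\ge0.$$
For $\Delta\le\tau\le m\Delta$, $|x-x_*|\le\rho/2$ and every $y$,
$$\big(g_\tau+\sqrt\Delta\,|\nabla g_\tau|\big)(y-x)\le C\Delta^{-d/2}e^{-m|y-x|^2/4\rho^2}\le Cm^d\,g_{\rho^2}(y-x_*)\,e^{-m|y-x|^2/8\rho^2}.$$
The last factor is at most $e^{-m/32}$ when $|y-x_*|\ge\rho$. By (2.1), we also have $q_\tau-e^{-\lambda\tau}\delta_0\le e^\lambda m\Delta\,\Pi*q_{m\Delta}$. Finally, $hL=\int(\Pi*p_\tau)(y-x)\,w(dy)$. On the same range of $(\tau,x)$, these facts give
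$$h_1+\sqrt\Delta\,|\nabla h_1|+\Delta\,hL\le\varepsilon:=Cm^{d+2}\big(e^{-m/32}+\Delta\mathbf 1_{\{\lambda>0\}}\big). \tag{5.2}$$
Our choices of $m$ will make $\varepsilon\le1/2$.

*Step 3: the scheme driven by $h_0$.* The mass $W$ of $w_0$ is at most $C\rho^dS(x_*)\le Cm^{d+1}\Delta^{d/2}$. Let $\omega$ be the image of $w_0/W$ under $y\mapsto(y-x_*)/\sqrt\Delta$. In the notation of Lemma 5.1,
$$h_0(1-k\Delta,x_*+\sqrt\Delta\,x)=e^{-\lambda k\Delta}(2\pi k\Delta)^{-d/2}\,W\,G_k(x).$$
At $(k,x)=(m,0)$, the left side is at least $1/2$ by (5.2). This has two consequences. First, $G_m(0)\ge m^{-d-1}$ for large $m$. Second, $h_0\ge G_k/2$ for all $k\le m$, because $G_m\le1$ and the prefactor decreases in $k$.

Apply Lemma 5.1 with $A=(d+1)\log m$, together with the maximal inequality for a Gaussian random walk. Outside an event of probability $C/m$,
$$\max_{1\le k\le m}U_k\le C_0A^2,\qquad \max_{0\le k\le m}|x_k|\le C\sqrt m\log m\le m/2 . \tag{5.3}$$

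*Step 4: coupling.* Consider a state satisfying the bounds in (5.3). The total variation distance between one step of $Y$ and one step of $x_*+\sqrt\Delta\,x_k$ is at most
$$\Delta L+\sqrt\Delta\,|a-\nabla\log h_0|\le\frac{\varepsilon(1+|b_k|)}{h_0}\le2\varepsilon\big(1+\sqrt{2C_0}\,A\big)e^{C_0A^2}.$$
Here we used (5.2) and the identity $a-\nabla\log h_0=(\nabla h_1-h_1\nabla\log h_0)/h$. Coupling the $m$ steps successively and using (4.7), we obtain
$$e_n(\mu)\le\frac{C\kappa}{\sqrt m}+C\sqrt{m\Delta}\,\log m+\varepsilon\,e^{C'\log^2m},$$
where $C'$ depends only on $d$.

If $\lambda>0$, take $m=\lfloor\exp\sqrt{\log n/(2C')}\rfloor$, so that $\Delta e^{C'\log^2m}\le n^{-1/2}$. If $\lambda=0$, take $m=\lfloor\sqrt n\rfloor$. In both cases the last term is at most $1/m$ for large $n$, and the two bounds follow. ∎

## 6 The last steps: lower bound

### 6.1 The scheme reaches the middle of a gap

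**Lemma 6.1.** *There are $C,m_0$ depending only on $d$ with the following property. Let $A,m$ be integers with $m_0\le m\le n$ and $\log^3m\le A\le m^{1/4}$. Suppose that, for $|x-x_*|\le m\sqrt\Delta$ and $t=1-k\Delta$ with $1\le k\le m$,*
$$\mathbb E_{t,x}|V|^2\le\Delta(A^2+k\log^2m),\qquad \Delta L(t,x)\le\frac{\log m}k .$$
*Then every point $u_1$ with $|u_1-x_*|\le\sqrt{m\Delta}$ satisfies*
$$\mathbb P\big(|Y_{n-1}-u_1|\le\sqrt\Delta\ \big|\ Y_{n-m}=x_*\big)\ge e^{-CA}.$$

*Proof.* Use units of $\sqrt\Delta$, with origin at $x_*$. Let $T_k$ be the map $x\mapsto x+\Delta a(1-k\Delta,x)$ in these units, and put
$$\beta_k^2=\frac{A^2}{k^2}+\frac{\log^2m}k.$$
By (4.2), on $B(0,m)$ we have $|T_kx-x|\le\beta_k$, and $T_k$ is $(1+\beta_k^2)$-Lipschitz. We first study the chain without jumps, $x_{k-1}=T_kx_k+\xi_k$ with $x_m=0$.

*Step 1: a backward orbit.* For $k\le A$, the Lipschitz constant is at most $\ell_k=3A^2/k^2$. For $2\le k\le A$, we also have $\beta_k\le A$.

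Construct $u_2,\dots,u_A$ successively. The map $x\mapsto u_{k-1}-(T_kx-x)$ sends the closed ball $B(u_{k-1},A)$ into itself. By Brouwer's theorem it has a fixed point $u_k$, and then $T_ku_k=u_{k-1}$. All these balls lie in $B(0,\sqrt m+A^2)\subset B(0,2\sqrt m)$.

Let $\mathcal B_k=B(u_k,1/\ell_k)$. Then $T_k\mathcal B_k\subset B(u_{k-1},1)$. From any point of $\mathcal B_k$, the chain therefore enters $\mathcal B_{k-1}$ with probability at least $c\,\ell_{k-1}^{-d}$. Starting in $\mathcal B_A$, it visits $\mathcal B_{A-1},\dots,\mathcal B_1$ with probability at least
$$\prod_{k=1}^{A}c\,\ell_k^{-d}=(c\,3^{-d})^A\Big(\frac{A!}{A^A}\Big)^{2d}\ge e^{-CA}.$$

*Step 2: reaching the orbit.* Let $E$ be the event that $x_m,\dots,x_A$ stay in $B(0,m)$ and that $x_A\in\mathcal B_A$. Under the law $\mathbb Q$ of the Gaussian random walk,
$$\mathbb Q(E)\ge c\,m^{-d/2}-2d\,e^{-m/2d}\ge c'm^{-d/2}.$$
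Set the drift to zero outside $B(0,m)$, which does not change the probability of $E$. The density $D$ of the chain with respect to $\mathbb Q$, over these steps, then satisfies
$$\mathbb E_{\mathbb Q}D^{-1}\le\exp\sum_{A<k\le m}\beta_k^2\le e^{2A}.$$
By the Cauchy–Schwarz inequality, $E$ has probability at least $\mathbb Q(E)^2e^{-2A}\ge e^{-CA}$.

*Step 3: restoring the jumps.* All the paths above stay in $B(0,m)$. Requiring that the scheme make no jump along them multiplies their probability by at least $\exp(-\sum_{k\le m}(\log m)/k)\ge e^{-2A}$. ∎

### 6.2 A criterion for outliers

From now on, set
$$m=\lceil\log^8n\rceil,\qquad r=3\sqrt{\Delta\log n}.$$

**Proposition 6.2.** *Fix $K\ge1$, $R>0$ and $z_0\ne0$, and let $O=B(z_0,|z_0|/2)$. Let $A$ be an integer in $[\sqrt{\log n},\log n]$. Let $\mu$ be supported in $B(0,K)$, and let $w$ be a positive multiple of $\mu/p_1$ such that*

*(a) $g_\Delta*w\le m^K$ and $\int(g_\Delta*w)(x+z)\,\Pi(dz)\le K$ for all $x$.*

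*Suppose that $\mathcal G$ is a Borel set with $\mu(\mathcal G)\ge1/(K\log^3n)$, and that every $x$ within $2m\sqrt\Delta$ of $\mathcal G$ satisfies:*

*(b) $w(B(x,A\sqrt\Delta))\ge m^{-K}\Delta^{d/2}$;*

*(c) $\mu(B(u,r))=0$ for some $u$ with $|u-x|\le\sqrt{m\Delta}$;*

*(d) $\int_O(g_\tau*w)(x+z)\,\Pi(dz)\ge1/K$ for $\Delta\le\tau\le m\Delta$.*

*Then $\mathbb P(|Y_n|>R)\ge e^{-CA}$ for $n\ge n_0(d,\lambda,K,R,z_0)$, where $C$ depends only on $d$.*

*Proof. Step 1: bounds on the coefficients.* Let $x$ be within $2m\sqrt\Delta$ of $\mathcal G$, and let $\tau=1-t=k\Delta$ with $1\le k\le m$. The function $h(t,\cdot)$ is an average of translates of $g_\Delta*w$, so (a) gives $hL\le K$. By (d) and (2.1), $h\ge e^{-\lambda}\tau/K$. Hence
$$\Delta L(t,x)\le e^\lambda K^2/k. \tag{6.1}$$

Formula (4.1) and Jensen's inequality give
$$\exp\Big(\frac{\mathbb E_{t,x}|V|^2}{4\tau}\Big)\le\mathbb E_{t,x}e^{|V|^2/4\tau}\le\frac{2^{d/2}\sup(g_{2\tau}*w)}{h(t,x)}. \tag{6.2}$$
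The supremum is at most $m^K$ by (a). By (b), $h\ge e^{-\lambda}(2\pi k)^{-d/2}m^{-K}e^{-A^2/2k}$. Therefore $\mathbb E_{t,x}|V|^2\le\Delta(2A^2+O(k\log m))$. For large $n$, the hypotheses of Lemma 6.1 thus hold with $2A$ in place of $A$, for every $x_*$ within $m\sqrt\Delta$ of $\mathcal G$.

*Step 2: entering a gap.* By (4.7), $Y_{n-m}$ lies within $m\sqrt\Delta$ of $\mathcal G$ with probability at least
$$\mu(\mathcal G)-\frac{C\kappa}{\sqrt m}\ge\frac1{2K\log^3n}\ge e^{-A}.$$
Condition on such a value $x_*$, and take the point $u$ given by (c) for $x_*$. By Lemma 6.1, $|Y_{n-1}-u|\le\sqrt\Delta$ with conditional probability at least $e^{-CA}$.

*Step 3: the last step.* Let $|x-u|\le\sqrt\Delta$. Since $w$ does not charge $B(u,r)$, for large $n$,
$$(g_\Delta*w)(x)\le2^{d/2}e^{-(r-\sqrt\Delta)^2/4\Delta}\,(g_{2\Delta}*w)(x)\le\Delta .$$
By (2.1) and the bound $hL\le K$, it follows that $h(1-\Delta,x)\le(K+1)\Delta$. With (d) and (6.1), we get
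$$\Delta\Lambda(1-\Delta,x,O)\ge\frac{e^{-\lambda}}{K(K+1)},\qquad \Delta L(1-\Delta,x)\le e^\lambda K^2 .$$
So for each fixed $j$, the last step contains exactly $j$ jumps, all in $O$, with probability bounded below independently of $n$. Their sum has norm at least $j|z_0|/2$.

By (b), $|x|\le K+1$. By Step 1, the continuous part of the step has norm at most $1$ with probability at least $1/2$, for large $n$. Choose $j$ with $j|z_0|/2>R+K+2$. Then $|Y_n|>R$ with conditional probability bounded below by a constant, which exceeds $e^{-A}$ for large $n$. ∎

### 6.3 A fixed continuous density

*Proof of Theorem 3.1(ii).* Choose $z_0\ne0$ in the support of $\Pi$, and put $\eta=|z_0|/20$. Define
$$\varphi(s)=s\,\big(\sin e^{1/s}\big)_+\quad\text{for }s>0,\qquad \varphi(s)=0\quad\text{for }s\le0 .$$
Write $y^1$ for the first coordinate of $y$. Let $w\ge0$ be a continuous, compactly supported function equal to $\varphi(y^1)$ on $B(0,5\eta)$ and to $1$ on $B(z_0,5\eta)$. Let $\mu$ have density proportional to $p_1w$. We check the hypotheses of Proposition 6.2, with $K$ independent of $n$. Condition (a) holds because $w$ is bounded.

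Define $T$ by $(T+3)^2e^{T+3}=1/r$, so that $T\sim\frac12\log n$. For $j=1,2,3$, put
$$D_j=\{y:\ |y|\le j\eta,\ y^1>0,\ |1/y^1-T|\le j\},$$
and take $\mathcal G=D_1$. For $j=1,2$, the distance from $D_j$ to the complement of $D_{j+1}$ is at least $cT^{-2}$, which is much larger than $m\sqrt\Delta$. It therefore suffices to check (b), (c) and (d) on $D_2$.

On $D_3$, the derivative of the phase $e^{1/y^1}$ has modulus between $1/(C_2r)$ and $1/r$, with $C_2$ universal. Starting from $x\in D_2$ and moving along the first axis by at most $2\pi C_2r$, we find points where the phase equals $3\pi/2$ and $\pi/2$ modulo $2\pi$. On the balls of radius $r$ around these points, the phase differs from its central value by at most $1$. Hence $w=0$ on the first ball, and $w\ge1/(2T+6)$ on the second. This gives (c), and it gives (b) with $A=\lceil3(2\pi C_2+1)\sqrt{\log n}\rceil$.

The set $D_1$ contains a cylinder of radius $\eta/2$ and length of order $T^{-2}$. On a fixed fraction of this cylinder, $w\ge c/T$. Thus $\mu(D_1)\ge cT^{-3}$.

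Finally, $(g_\tau*w)(x+z)\ge1/2$ for $x\in D_2$, $z\in B(z_0,\eta)$, $\tau\le m\Delta$ and large $n$. Since $\Pi(B(z_0,\eta))>0$, this gives (d). ∎

### 6.4 Independent samples

*Proof of Theorem 3.2.* By the choice of $n$, $Mr^d$ tends to a positive constant. Take $w=\mu_M/p_1$, whose atoms have masses between $c/M$ and $C/M$. Choose a ball $B(y_0,8\eta)$ on which $f$ is bounded below, and a point $z_0$ with $|z_0|=6\eta$. We will take $\mathcal G\subset B(y_0,\eta)$, so only points $x\in B(y_0,2\eta)$ matter in (b), (c) and (d). We show that each hypothesis of Proposition 6.2 holds with probability tending to one.

*Step 1: conditions (a) and (d).* Partition space into cubes of side $\sqrt\Delta$. For large $M$, the expected number of samples in each cube is at most $1$. A union bound over $O(n^{d/2})$ cubes shows that none contains more than $\log n$ samples. Then
$$g_\Delta*w\le\frac{C\log n}{M\Delta^{d/2}}\le m^K.$$
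The second part of (a) holds because $\Pi$ has a bounded density and $w$ has bounded mass.

Since $x+O\supset B(y_0+z_0,\eta)$, the integral in (d) is at least $c\,w(B(y_0+z_0,\eta/2))$. This is bounded below by the law of large numbers.

*Step 2: condition (c).* With probability tending to one, the sample can be embedded in a Poisson sample of intensity $2Mf$. Cover $B(y_0,2\eta)$ by $O(n^{d/2})$ balls of radius $\sqrt{m\Delta}/2$. Each contains at least $\log^2n$ disjoint balls of radius $r$. The Poisson sample misses these small balls independently, each with probability at least $c>0$. So (c) fails with probability $O(n^{d/2}(1-c)^{\log^2n})+o(1)$, which tends to zero.

*Step 3: condition (b).* Let $A=\lceil C_3\sqrt{\log n}\,(\log\log n)^{1/d}\rceil$. Let $\mathcal G$ consist of the sample points $y\in B(y_0,\eta)$ such that every point of $B(y,2m\sqrt\Delta)$ is within $A\sqrt\Delta$ of some sample point. Since $c/M\ge\Delta^{d/2}$ for large $M$, condition (b) holds for this set.

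Condition on one sample point $y\in B(y_0,\eta)$. Cover $B(y,2m\sqrt\Delta)$ by $O(m^d)$ balls of radius $A\sqrt\Delta/2$. The other samples miss any one of these balls with probability at most
$$\exp\big(-cM(A\sqrt\Delta)^d\big)\le(\log n)^{-c'C_3^d}.$$
For $C_3=C_3(d,f)$ large enough, the probability that $y\notin\mathcal G$ thus tends to zero. By Markov's inequality and the law of large numbers, $\mu_M(\mathcal G)$ is bounded below with probability tending to one. Proposition 6.2 now applies. ∎

## 7 Conclusion

Any nonzero finite jump measure lowers the worst-case rate of the uniform Euler scheme from a power of $1/n$ to $\exp(-\Theta(\sqrt{\log n}))$. The error arises in the last few steps before an observation date, and it produces large moves that are absent from the target. Refining the grid geometrically towards each date restores a polynomial rate with the same number of steps.

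The results have limitations. They are asymptotic, the constants $c_d$ and $C_d$ do not match, and we do not claim that the exponents in Theorem 3.3 are optimal. Theorem 3.2 concerns one scaling of $n$ with $M$, and it says nothing about $n\to\infty$ for a fixed dataset. We also treat only the Euler scheme with untruncated coefficients and nondegenerate volatility. The jump-adapted scheme of [5], which freezes the intensity between jumps, requires a separate analysis.
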